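# A Short Consistency Proof for the Best-scored Clustering Forest, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hang, Cai and Yang (2019) asserts that their best-scored clustering forest consistently estimates the first split level of a density and the clusters that appear there. We give a short, self-contained proof of this theorem in dimension one, and we show that it is false in every dimension $d\ge 2$. The obstruction is that purely random trees can keep long cells forever. Once those cells are subdivided, the same proof gives every conclusion of the theorem in every dimension, under a weaker condition on the parameters. The proof rests on one connectedness argument, one expectation identity and Chebyshev's inequality.

## 1 Introduction

A statistical theory of clustering needs a population target. Following Hartigan (1975), density-based methods take the connected components of a density level set. To avoid choosing the level by hand, Steinwart (2011, 2015) proposed estimating the first level $\rho^*$ at which the level set splits, together with the two resulting clusters, and he analyzed an algorithm based on histograms. Sriperumbudur and Steinwart (2012) treated moving windows. Steinwart, Sriperumbudur and Thomann (2023; preprint 2017) treated general kernels and distributions without a split.

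Hang, Cai and Yang (2019), henceforth HCY, run this algorithm on the random forest density estimator of Hang and Wen (2019). Their main result, Theorem 4.1, is its consistency. Their proof, the only one we know, imports three ingredients:

- the analysis of the generic algorithm, from Theorems 2.7–2.9 of Steinwart (2015), their supplement and their single-cluster extension;
- a uniform deviation bound for density trees;
- a bound on the largest cell diameter of a purely random tree.

This paper makes two contributions.

*(i)* We replace the first two ingredients by direct arguments. We show that the algorithm only tests whether two fixed points are still connected, and we control the sampling error by a second moment. No result from the papers above is used.

*(ii)* We show that for $d\ge2$ the third ingredient is false, and so is the theorem. It therefore cannot be proved as printed. We prove it for the original forest when $d=1$, and for every $d$ after cells that are too long have been subdivided. Under the hypotheses of HCY, this changes a vanishing fraction of the volume of each tree.

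Section 2 fixes the setting, and Section 3 states finite sample results for the algorithm. Section 4 contains the main results and a discussion. The proofs are collected in Section 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Density Level Sets and Clusters

Let $\mu$ be Lebesgue measure and $B_r=[-r,r]^d$. The distribution $\mathrm P$ has compact connected support $\mathcal X\subset B_r$ and a bounded density $f$ that vanishes off $\mathcal X$.

Fix an ambient space $\Omega\in\{\mathbb R^d,B_r\}$, in which interiors are taken. For $A\subset\mathcal X$, put
$$A^{+\delta}=\{x\in\mathcal X: d(x,A)\le\delta\},\qquad A^{-\delta}=\{x\in\mathcal X: d(x,\Omega\setminus A)>\delta\}.$$
HCY define $A^{-\delta}$ by the complement in $\mathcal X$, but use the complement in $\mathbb R^d$ when proving their Theorem 3.3. Our two choices cover the latter reading, and also the former when $\mathcal X=B_r$.

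For $\rho\ge0$, the level set $M_\rho$ is the support of the restriction of $\mu$ to $\mathcal X\cap\{f\ge\rho\}$. It is compact, decreases in $\rho$, and contains almost every point of $\mathcal X\cap\{f\ge\rho\}$. Throughout, $\mathrm P$ is *normal* in the sense of Steinwart (2015):
$$\mu(M_\rho\setminus\{f\ge\rho\})=\mu(\{f>\rho\}\setminus \mathring M_\rho)=0\qquad\text{for all }\rho\ge0 .$$
For $s\ge0$, the sets $M_{s+h}^{-h}$ increase to $\bigcup_{\rho>s}\mathring M_\rho$ as $h\downarrow0$. Normality therefore gives
$$\lim_{h\downarrow0}\mu\big(\{f>s\}\setminus M_{s+h}^{-h}\big)=0. \tag{2.1}$$

Two points of a set are *$\tau$-connected* if a finite chain in the set joins them with steps shorter than $\tau$. The equivalence classes are the *$\tau$-components*. Points in different $\tau$-components are at distance at least $\tau$.

Fix $c_{\rm thick}\ge1$ and $\gamma,\delta_{\rm thick}\in(0,1]$, and write $\psi(\delta)=3c_{\rm thick}\delta^\gamma$. The thickness inequality is
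$$d(x,M_\rho^{-\delta})\le c_{\rm thick}\delta^\gamma\qquad\text{for all }x\in M_\rho. \tag{2.2}$$

**Assumption 2.1 (Two clusters).** There are levels $0\le\rho^*<\rho^{**}$ such that $M_{\rho^{**}}$ has exactly two connected components $A_1,A_2$, and the following hold for $\rho\in[0,\rho^{**}]$.

- (a) Every component of $M_\rho$ contains $A_1$ or $A_2$.
- (b) If $\rho<\rho^*$, then $M_\rho$ is connected. If $\rho>\rho^*$, it has two components $A^1_\rho\supset A_1$ and $A^2_\rho\supset A_2$.
- (c) Inequality (2.2) holds for all $\delta\in(0,\delta_{\rm thick}]$.

The *clusters* are the disjoint sets $A_i^*=\bigcup_{\rho\in(\rho^*,\rho^{**}]}A^i_\rho$. By normality, $A^*=A_1^*\cup A_2^*$ lies in $\{f>\rho^*\}$ up to a null set. For $0<h\le\rho^{**}-\rho^*$, let
$$\tau^*(h)=\tfrac13\,d(A^1_{\rho^*+h},A^2_{\rho^*+h}),$$
which is positive by compactness.

**Assumption 2.2 (One cluster).** For all $\rho\ge0$ and $\delta\in(0,\delta_{\rm thick}]$, the following hold.

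- (a) $M_\rho$ is connected or empty.
- (b) If $M_\rho^{-\delta}\ne\emptyset$, then (2.2) holds.
- (c) If $M_\rho^{-\delta}=\emptyset$, then every nonempty subset of $M_\rho^{+\delta}$ is $\tau$-connected for all $\tau>2c_{\rm thick}\delta^\gamma$.

These are the assumptions for the two parts of the theorem of HCY, without a clause of the second that we do not need. In the first, components at different levels above $\rho^*$ correspond bijectively, as in Definition 2.5 of Steinwart (2015), which HCY restate.

### 2.2 Best-scored Random Forest Density Estimation

A *purely random partition* $\mathcal A_p$ (Breiman, 2000) arises from $B_r$ in $p\ge1$ steps. Each step chooses, independently and uniformly, one of the current cells, one of the $d$ coordinates and a number $S\in(0,1)$. It then cuts that side of that cell in the proportion $S:(1-S)$.

Fix integers $m,k\ge1$. Let $D=(x_1,\dots,x_n)$ be an i.i.d. sample from $\mathrm P$, and write $D(A)$ for its empirical measure. For each of $m$ trees, draw $k$ candidate partitions, all independent of each other and of $D$. Keep the candidate with the best score. The scoring rule may depend on the data and is otherwise arbitrary. We write $\Pr$ for probability over both the sample and the partitions.

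If $A_t(x)$ denotes the cell of the $t$-th tree containing $x$, the density and level set estimators are
$$f_D(x)=\frac1m\sum_{t=1}^m\frac{D(A_t(x))}{\mu(A_t(x))},\qquad L_\rho=\{x_j: f_D(x_j)\ge\rho\}^{+\sigma}. \tag{2.3}$$
We call this the *original forest*.

To *cap* a partition, divide every side of every cell $A$ into $\lceil \operatorname{diam}(A)/\sigma\rceil$ equal parts. The resulting boxes have diameter at most $\sigma$, and cells that already met this bound are unchanged. The *capped forest* is (2.3) computed after capping the $m$ selected partitions.

## 3 A Generic Clustering Algorithm

Let $(L_\rho)_{\rho\ge0}$ be a decreasing family of subsets of $\mathcal X$. A $\tau$-component of $L_\rho$ *survives* if it meets $L_{\rho+2\varepsilon}$. Let $N(\rho)$ be the number of surviving components. In this notation, the algorithm used by HCY reads as follows.

> **Algorithm 1.** The input is $\tau,\varepsilon>0$, a start level $\rho_0\ge0$ and the family $(L_\rho)$.
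>
> 1. Find the first $\lambda$ among $\rho_0,\rho_0+\varepsilon,\rho_0+2\varepsilon,\dots$ with $N(\lambda)\ne1$.
> 2. If $N(\lambda+3\varepsilon)>1$, return $\rho_{\rm out}=\lambda+3\varepsilon$ and the surviving components of $L_{\rho_{\rm out}}$.
> 3. Otherwise return $\rho_{\rm out}=\rho_0$ and the set $L_{\rho_0}$.

As in Steinwart (2015), the accuracy of the family is expressed by the inclusions
$$M_{\rho+\varepsilon}^{-\delta}\subset L_\rho\quad\text{and}\quad L_{\rho+\varepsilon}\subset M_\rho^{+\delta}\qquad\text{for all }\rho\ge0. \tag{3.1}$$
Since $f$ is bounded, they force $L_\rho=\emptyset$ for large $\rho$, so the algorithm stops.

**Theorem 3.1.** *Suppose that (3.1) holds with $0<\delta\le\delta_{\rm thick}$, and that $\tau\ge\psi(\delta)$.*

*(i) Under Assumption 2.1, let $h>0$ satisfy $h+8\varepsilon\le\rho^{**}-\rho^*$, $\tau\le\tau^*(h)$ and $\rho_0\le\rho^*+h$. Then Algorithm 1 returns exactly two sets. They can be numbered $B_1,B_2$ so that*
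$$2\varepsilon\le\rho_{\rm out}-\rho^*\le h+5\varepsilon,\qquad B_i\,\triangle\, A_i^*\subset (A^*)^{+\delta}\setminus M_{\rho^*+h+6\varepsilon}^{-\delta}.$$

*(ii) Under Assumption 2.2, Algorithm 1 returns $\rho_0$ and $L_{\rho_0}$.*

The next two results verify (3.1) for the capped forest. Let $G$ be the event that, after capping all $mk$ candidates, every resulting cell $A$ satisfies
$$|D(A)-\mathrm P(A)|<\varepsilon\,\mu(A). \tag{3.2}$$
Because $G$ involves all candidates, it accounts for the data-dependent selection.

**Theorem 3.2.** *On $G$, the capped forest satisfies (3.1) with $\delta=2\sigma$.*

**Theorem 3.3.** *With $K=\lceil 2r\sqrt d/\sigma\rceil$, we have*
$$\Pr(G^c)\le 4mk\,K^dp^3\sqrt{\frac{\|f\|_\infty}{\mu(B_r)\,n\varepsilon^2}}. \tag{3.3}$$
*The total volume $V$ of the cells of $\mathcal A_p$ with diameter greater than $\sigma$ satisfies*
$$\mathbb E V\le 2rd\,\mu(B_r)\,\sigma^{-1}p^{-1/(3d)}. \tag{3.4}$$

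## 4 Main Results

### 4.1 Consistency for Best-scored Clustering Forest

The parameters $\varepsilon,\tau,\sigma,p,\rho_0$ now depend on $n$, while $m,k,r$ stay fixed, as in HCY. Their conditions on the number of splits are
$$\frac{n\varepsilon_n^2}{p_n^{2a}\log n}\to\infty,\qquad \sigma_n\,p_n^{c_T/(4d)}\to\infty,\qquad\text{where } a=4.33,\ c_T=0.22. \tag{4.1}$$
The second gives $\sigma_n^{2d}\ge p_n^{-0.11}$ for large $n$. Since $6.11<2a$, condition (4.1) implies
$$n\,\varepsilon_n^2\,\sigma_n^{2d}\,p_n^{-6}\to\infty. \tag{4.2}$$

**Theorem 4.1 (Consistency).** *Let $\varepsilon_n,\tau_n,\sigma_n$ be positive and tend to zero, with $\psi(2\sigma_n)\le\tau_n$. Run Algorithm 1 with either*

- *the original forest, where $d=1$ and (4.1) holds; or*
- *the capped forest, where $d\ge1$ and (4.1), or just (4.2), holds.*

*Then the following statements hold for every $\epsilon>0$.*

*(i) Under Assumption 2.1, with $\limsup_n\rho_{0,n}\le\rho^*$, we have $\Pr(0<\rho_{\rm out}-\rho^*\le\epsilon)\to1$, and two sets are returned with probability tending to one. If $\mu(\overline{A^*}\setminus A^*)=0$, they can be numbered so that*
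$$\Pr\Big(\sum_{i=1}^2\mu(B_i\,\triangle\, A_i^*)\le\epsilon\Big)\to1 .$$

*(ii) Under Assumption 2.2, with $0<\rho_{0,n}\to0$, we have $\Pr(0<\rho_{\rm out}\le\epsilon)\to1$. If $\mu(\overline{\{f>0\}}\setminus\{f>0\})=0$, then also*
$$\Pr\big(\mu(L_{\rho_{\rm out}}\,\triangle\,\{f>0\})\le\epsilon\big)\to1 .$$

HCY leave the start level unspecified. The choice $\rho_{0,n}=\varepsilon_n$ serves both parts. The condition in (ii) is necessary, because there the algorithm returns its start level.

### 4.2 Inconsistency in Higher Dimensions

The proof in HCY uses a bound, quoted from inequality (19) of Hang and Wen (2019), according to which all cells of $\mathcal A_p$ have diameter at most $\delta$ with probability $1-O(\delta^{-1}p^{-c_T/(4d)})$. Part (i) below refutes that bound for $d\ge2$. Part (ii) refutes the consistency theorem itself.

**Theorem 4.2.** *Let $d\ge2$.*

*(i) For every $p$ and every $\eta\in(0,1)$, with probability at least $\eta/(2(d-1))$, some cell of $\mathcal A_p$ has first side at least $2r(1-\eta)$.*

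*(ii) Take $r=1$, $\mathcal X=[-1,1]^d$ and $f(x)=b(1+|x^{(1)}|)$, where $x^{(1)}$ is the first coordinate and $b=2^{1-d}/3$. Then Assumption 2.1 holds for either choice of $\Omega$, with $\rho^*=b$ and $\mu(\overline{A^*}\setminus A^*)=0$.*

*Suppose that $\varepsilon_n,\sigma_n\to0$ and that (4.2) holds. Let $F_n$ be the event that Algorithm 1, run with the original forest, returns two sets $B_1,B_2$ and*
$$\rho_{\rm out}\le\rho^*+\frac b{16m},\qquad \sum_{i=1}^2\mu(B_i\,\triangle\,A_i^*)<1$$
*for some numbering. Then $\limsup_n\Pr(F_n)\le1-(10d)^{-k}$, for all $\tau_n$, all start levels and every scoring rule.*

Thus consistency fails for every parameter choice admitted by HCY. One such choice is $p_n=\lceil n^{1/10}\rceil$, $\varepsilon_n=\sigma_n=1/\log n$ and $\tau_n=\psi(2\sigma_n)$.

### 4.3 Convergence Rates for the Capped Forest

The same argument gives finite sample bounds of the form stated in Theorems 4.2 and 4.4 of HCY. For finite positive exponents, their separation, flatness and boundary conditions read
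$$\tau^*(h)\ge c_{\rm sep}h^{1/\kappa},\qquad \mu(\{0<f-\rho^*<s\})\le(c_{\rm flat}s)^\vartheta,\qquad \mu\big((A^i_\rho)^{+\delta}\setminus(A^i_\rho)^{-\delta}\big)\le c_{\rm bound}\delta^{\alpha_0},$$
for all $h\in(0,\rho^{**}-\rho^*]$, $s>0$, $\rho\in(\rho^*,\rho^{**}]$ and $\delta\in(0,\delta_{\rm thick}]$.

**Corollary 4.3.** *Suppose that Assumption 2.1 and these conditions hold. Let $2\sigma<\delta_{\rm thick}$, $\psi(2\sigma)\le\tau$ and $\rho_0\le\rho^*$, and assume that $h=(\tau/c_{\rm sep})^\kappa$ satisfies $h+8\varepsilon\le\rho^{**}-\rho^*$. Then on $G$, whose probability is controlled by (3.3), the capped forest gives*
$$2\varepsilon\le\rho_{\rm out}-\rho^*\le h+5\varepsilon,\qquad \sum_{i=1}^2\mu(B_i\,\triangle\,A_i^*)\le2\big(c_{\rm flat}(h+6\varepsilon)\big)^\vartheta+8c_{\rm bound}(2\sigma)^{\alpha_0}.$$

### 4.4 Comments and Discussions

Capping enforces exactly the property on which the proof of HCY relies. Whenever all selected cells have diameter at most $\sigma_n$, the two forests coincide. So for the original forest, in any dimension, the probability that this property holds and a conclusion of Theorem 4.1 fails tends to zero. Moreover, (3.4) and (4.1) show that the expected volume affected by capping tends to zero.

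The statement of Theorem 3.1 is essentially due to Steinwart (2015) and Steinwart et al. (2023). Our contribution is its proof. The earlier analysis compares the component partitions of $M_\rho^{-\delta}$, $M_\rho$, $M_\rho^{+\delta}$ and $L_\rho$ through a calculus of cell relating maps. We never determine the components of $M_\rho^{\pm\delta}$, and we follow two points instead. The idea of discarding spurious components by comparing two levels also appears in Kpotufe and von Luxburg (2011) and Bobrowski, Mukherjee and Taylor (2017).

Theorem 3.2 is a version of Theorem 3.3 of HCY, with their argument shortened. In Theorem 3.3, conditioning on the candidate partition makes empirical process theory unnecessary. The product formula used there is a standard computation for random binary search trees; compare Jabbour-Hattab (2001).

Theorem 4.2 is compatible with the fact that the cell of a *typical* point shrinks (Biau, Devroye and Lugosi, 2008). Connectivity depends on the worst cell, since one long cell can bridge two clusters. Other harmful effects of elongated cells, and splitting rules that avoid them, are studied by Neumeyer, Rabe and Trabs (2025) and Bettinger, Portier and Saumard (2026). Part (i) is an instance of the known phenomenon that the minimum of a branching random walk can stay bounded (Bramson, 1978; Amini et al., 2013). We prove it directly.

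## 5 Proofs

**Proof of Theorem 3.1.** Note that $\delta\le c_{\rm thick}\delta^\gamma<\tau/2$. Both parts rest on the following observation.

> $(\ast)$ Let $C$ be a connected component of $M_{\rho+\varepsilon}$, and suppose that (2.2) holds at level $\rho+\varepsilon$. Then all points of $L_\rho$ at distance less than $\tau/2$ from $C$ lie in one $\tau$-component of $L_\rho$.

Indeed, the open $\tau/2$-neighborhoods of the $\tau$-components of $L_\rho$ are pairwise disjoint. They cover $C$, by (2.2) and the inclusion $M_{\rho+\varepsilon}^{-\delta}\subset L_\rho$. Since $C$ is connected, only one of them meets $C$.

*(i)* By (2.2), each point of $A_i$ is at distance less than $\tau/2$ from $M_{\rho^{**}}^{-\delta}\subset A_1\cup A_2$. Since $d(A_1,A_2)\ge3\tau^*(h)\ge3\tau$, we can therefore fix points
$$z_i\in A_i\cap M_{\rho^{**}}^{-\delta}\subset L_{\rho^{**}-\varepsilon},\qquad i=1,2.$$

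Let $0\le\rho\le\rho^{**}-3\varepsilon$. Denote by $B_i(\rho)$ the $\tau$-component of $L_\rho$ containing $z_i$, and by $C_i$ the component of $M_{\rho+\varepsilon}$ containing $A_i$. Since $z_i\in C_i$, observation $(\ast)$ gives
$$L_\rho\cap C_i^{+\delta}\subset B_i(\rho). \tag{5.1}$$
Each $B_i(\rho)$ survives, because $z_i\in L_{\rho+2\varepsilon}$. No other component survives, by (5.1) and
$$L_{\rho+2\varepsilon}\subset M_{\rho+\varepsilon}^{+\delta}=C_1^{+\delta}\cup C_2^{+\delta}.$$
Hence $N(\rho)=1$ if $z_1$ and $z_2$ are $\tau$-connected in $L_\rho$, and $N(\rho)=2$ otherwise. This has three consequences on $[0,\rho^{**}-3\varepsilon]$.

- $N$ is nondecreasing, because the sets $L_\rho$ decrease.
- If $\rho<\rho^*-\varepsilon$, then $C_1=C_2$, so $N(\rho)=1$ by (5.1).
- If $\rho\ge\rho^*+h+\varepsilon$, then $L_\rho\subset(A^1_{\rho^*+h})^{+\delta}\cup(A^2_{\rho^*+h})^{+\delta}$. These two sets contain $z_1$ and $z_2$ respectively, and are at distance at least $3\tau-2\delta>\tau$. So $N(\rho)=2$.

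Step 1 of the algorithm therefore finds $\lambda\in[\rho^*-\varepsilon,\ \rho^*+h+2\varepsilon]$. Since $\lambda+3\varepsilon\le\rho^{**}-3\varepsilon$, monotonicity gives $N(\lambda+3\varepsilon)=2$. Thus $\rho_{\rm out}=\lambda+3\varepsilon$ lies in the stated range, and the returned sets are $B_i=B_i(\rho_{\rm out})$.

Now take $\rho=\rho_{\rm out}$. Since $\rho-\varepsilon>\rho^*$, we have $B_i\subset M_{\rho-\varepsilon}^{+\delta}\subset(A^*)^{+\delta}$, and hence $B_i\,\triangle\,A_i^*\subset(A^*)^{+\delta}$.

Any point of $M_{\rho^*+h+6\varepsilon}^{-\delta}\subset M_{\rho+\varepsilon}^{-\delta}$ lies in $L_\rho\cap C_j$ for some $j$. By (5.1) and $C_j\subset A_j^*$, it lies in $B_j\cap A_j^*$. Since $B_1\cap B_2=A_1^*\cap A_2^*=\emptyset$, it belongs to neither symmetric difference.

*(ii)* Let $\rho\ge0$, and recall that $L_{\rho+2\varepsilon}\subset L_\rho\cap M_{\rho+\varepsilon}^{+\delta}$. If $M_{\rho+\varepsilon}^{-\delta}\ne\emptyset$, then $(\ast)$ with $C=M_{\rho+\varepsilon}$ places $L_{\rho+2\varepsilon}$ in a single $\tau$-component of $L_\rho$. Otherwise $L_{\rho+2\varepsilon}$ is empty or $\tau$-connected, by Assumption 2.2(c). So $N(\rho)\le1$ at every level, and the algorithm ends in Step 3. ∎

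**Proof of Theorem 3.2.** Let $x\in M_{\rho+\varepsilon}^{-2\sigma}$. Any cell $A$ that contains a point within distance $\sigma$ of $x$ lies in $M_{\rho+\varepsilon}$. Normality gives $\mathrm P(A)\ge(\rho+\varepsilon)\mu(A)$, so (3.2) gives $D(A)>\rho\,\mu(A)\ge0$.

Applied to $A_1(x)$, this yields a sample point $x_j$ with $\|x-x_j\|_2\le\sigma$. Applied to the $m$ cells containing $x_j$, it yields $f_D(x_j)>\rho$. Thus $x\in L_\rho$.

Now let $x\in L_{\rho+\varepsilon}$. Some sample point within distance $\sigma$ of $x$ lies in a cell $A$ with $D(A)\ge(\rho+\varepsilon)\mu(A)$. By (3.2), $\mathrm P(A)>\rho\,\mu(A)$. Hence $f>\rho$ on a subset of $A$ of positive measure, and $A$ meets $M_\rho$. Therefore $d(x,M_\rho)\le2\sigma$. ∎

**Proof of Theorem 3.3.** Let $\varphi\ge0$ be a function on boxes. Suppose that a random cut of any box $A$ into $A',A''$ satisfies $\mathbb E[\varphi(A')+\varphi(A'')]=(1+\beta)\varphi(A)$. Step $j$ chooses uniformly among $j$ cells, so in conditional expectation it multiplies the sum of $\varphi$ over the cells by $1+\beta/j$. Consequently,
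$$\mathbb E\sum_{A\in\mathcal A_p}\varphi(A)=\varphi(B_r)\prod_{j=1}^p\Big(1+\frac\beta j\Big). \tag{5.2}$$

For $\varphi(A)=\mu(A)^{-1/2}$ we have $\beta=3$, because $\mathbb E S^{-1/2}=2$. Thus $W=\sum_{A\in\mathcal A_p}\mu(A)^{-1/2}$ satisfies
$$\mathbb E W=\binom{p+3}{3}\mu(B_r)^{-1/2}\le4p^3\mu(B_r)^{-1/2}.$$

Condition on one candidate $\mathcal A_p$, and let $q$ be the conditional probability that one of its capped cells $A'$ violates (3.2). We have $\operatorname{Var}D(A')\le\|f\|_\infty\mu(A')/n$, and capping divides each cell into at most $K^d$ equal pieces. Chebyshev's inequality and a union bound give
$$q\le\frac{\|f\|_\infty}{n\varepsilon^2}\sum_{A'}\frac1{\mu(A')}\le\frac{\|f\|_\infty K^{2d}}{n\varepsilon^2}\sum_{A\in\mathcal A_p}\frac1{\mu(A)}\le\frac{\|f\|_\infty K^{2d}}{n\varepsilon^2}\,W^2 .$$
Since $q\le\sqrt q$, taking expectations and summing over the $mk$ candidates proves (3.3).

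For (3.4), let $\ell_i(A)$ be the $i$-th side length, and take $\varphi(A)=\mu(A)\ell_i(A)$. A cut in coordinate $i$ multiplies the sum by $S^2+(1-S)^2$, which has mean $2/3$. Other cuts preserve it. Hence $\beta=-1/(3d)$, and the product in (5.2) is at most $\exp(-\frac1{3d}\sum_{j\le p}\frac1j)\le p^{-1/(3d)}$. The claim follows from $\sigma V\le\sum_{i=1}^d\sum_{A\in\mathcal A_p}\mu(A)\ell_i(A)$. ∎

**Proof of Theorem 4.1.** Consider first the capped forest. By (3.3) and (4.2), $\Pr(G)\to1$. On $G$, Theorem 3.2 gives (3.1) with $\delta=2\sigma_n$, which is at most $\delta_{\rm thick}$ for large $n$.

*(i)* Fix $0<h\le(\rho^{**}-\rho^*)/2$. For large $n$ we have $8\varepsilon_n\le h$, $2\sigma_n\le h$, $\tau_n\le\tau^*(h)$ and $\rho_{0,n}\le\rho^*+h$. On $G$, Theorem 3.1(i) then gives $0<\rho_{\rm out}-\rho^*\le2h$ and
$$\sum_{i=1}^2\mu(B_i\,\triangle\,A_i^*)\le2\mu\big((A^*)^{+h}\setminus A^*\big)+2\mu\big(\{f>\rho^*\}\setminus M_{\rho^*+2h}^{-2h}\big).$$
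As $h\downarrow0$, the first term tends to $2\mu(\overline{A^*}\setminus A^*)$, and the second tends to zero by (2.1). Both claims follow by taking $h$ small.

*(ii)* On $G$, Theorem 3.1(ii) gives $\rho_{\rm out}=\rho_{0,n}$, which proves the first claim. For fixed $h>0$ and large $n$, (3.1) gives
$$M_h^{-h}\subset L_{\rho_{0,n}}\subset\mathcal X\subset\overline{\{f>0\}}.$$
The second claim now follows from (2.1) with $s=0$.

Finally, let $d=1$ and assume (4.1). A cell of diameter greater than $\sigma_n$ then has volume greater than $\sigma_n$. By (3.4) and Markov's inequality, capping changes some candidate with probability at most
$$4r^2mk\,\sigma_n^{-2}p_n^{-1/3}=o\big(p_n^{0.11-1/3}\big).$$
So the two forests agree with probability tending to one, and the conclusions hold for the original forest. ∎

**Proof of Theorem 4.2.** *(i)* Attach an independent coordinate and proportion to every node of the infinite binary tree. This assigns a box to each node, with $B_r$ at the root. We can realize $\mathcal A_p$ as the leaves of a subtree with $p$ internal nodes. Every box at depth at least $p$ is then contained in a cell of $\mathcal A_p$.

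Let $u_J(\eta)$ be the probability that some box has undergone at least $J$ cuts in coordinate 1 and retains at least the fraction $1-\eta$ of the first side of the root. It suffices to show that $u_J(\eta)\ge\eta/(2(d-1))$ for all $J$ and $\eta$, and then to take $J=p$. This holds for $J=0$, since $u_0=1$.

Let $J\ge1$, write $u=u_J(\eta)$, and condition on the cut at the root.

- If the cut is in coordinate 1, then with probability $\eta$ one child retains at least the fraction $1-\eta/2$. Since $(1-\eta/2)^2\ge1-\eta$, it is then enough for the subtree of that child to succeed with parameters $J-1$ and $\eta/2$.
- Otherwise both children retain the whole first side, and their subtrees succeed independently with probability $u$.

Hence
$$u\ge\frac\eta d\,u_{J-1}(\eta/2)+\Big(1-\frac1d\Big)(2u-u^2).$$
Since $2(1-1/d)\ge1$, rearranging and using the induction hypothesis gives
$$(d-1)u^2\ge\eta\,u_{J-1}(\eta/2)\ge\frac{\eta^2}{4(d-1)},$$
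which is the required bound.

*(ii)* We have $M_\rho=\{x\in\mathcal X:|x^{(1)}|\ge\rho/b-1\}$ for $\rho<2b$, and $M_\rho=\emptyset$ otherwise. So $\mathrm P$ is normal. Take $\rho^*=b$ and $\rho^{**}=3b/2$. Up to level $\rho^{**}$, every component is a box with all sides at least $1/2$. Thus (2.2) holds with $\gamma=1$, $c_{\rm thick}=\sqrt d$ and $\delta_{\rm thick}=1/5$. The clusters are $A_1^*=\mathcal X\cap\{x^{(1)}>0\}$ and $A_2^*=\mathcal X\cap\{x^{(1)}<0\}$. This proves the assertions about $\mathrm P$.

Let $T_i=A_i^*\cap\{|x^{(1)}|\ge1/2\}$, so that $\mu(T_i)=2^{d-2}\ge1$. By part (i) with $\eta=1/5$, with probability at least $(10d)^{-k}$, all $k$ candidates for the first tree have a cell with first side at least $8/5$. The selected tree then has such a cell $C$, and $C$ meets both $T_1$ and $T_2$. Since $\Pr(G)\to1$, it suffices to show that $F_n$ fails when $C$ exists, $G$ holds and $\varepsilon_n\le b/(16m)$.

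On $G$, every capped cell contains a sample point, because $f\ge b>\varepsilon_n$. Summing over pieces shows that (3.2) also holds for the original cells. In particular, each of them has $D(A)/\mu(A)>b-\varepsilon_n$.

Let $x$ belong to the connected set $U=T_1\cup C\cup T_2$, and let $A$ be its original cell in the first tree. Then $A$ meets $T_1\cup T_2$. The mean of $|t|$ over any interval is at least a quarter of its supremum there, so $\mathrm P(A)/\mu(A)\ge b+b/8$. The capped piece of $A$ containing $x$ contains a sample point $x_j$, and $\|x-x_j\|_2\le\sigma_n$. For the original forest,
$$f_D(x_j)>b+\frac b{8m}-\varepsilon_n\ge b+\frac b{16m}.$$

Thus $U\subset L_\rho$ for every $\rho\le\rho^*+b/(16m)$. Being connected, $U$ lies in one $\tau_n$-component of $L_\rho$. If two components are returned at such a level, one of them, say $B_i$, misses $U$. Then $T_i\subset B_i\,\triangle\,A_i^*$, and $F_n$ fails. ∎

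**Proof of Corollary 4.3.** Separation gives $\tau\le\tau^*(h)$, so Theorems 3.2 and 3.1(i) apply with $\delta=2\sigma$. This proves the bound on $\rho_{\rm out}$. With $\rho'=\rho^*+h+6\varepsilon$, it also shows that each $B_i\,\triangle\,A_i^*$ is covered by the three sets
$$A^*\setminus M_{\rho'},\qquad M_{\rho'}\setminus M_{\rho'}^{-\delta},\qquad (A^*)^{+\delta}\setminus A^*.$$
The first lies in $\{0<f-\rho^*<h+6\varepsilon\}$ up to a null set. The second has measure at most $2c_{\rm bound}\delta^{\alpha_0}$.

For $\delta'\in(\delta,\delta_{\rm thick}]$, the third lies in the increasing union of the sets $M_\rho^{+\delta'}\setminus A^*$ as $\rho\downarrow\rho^*$. Each of these has measure at most $2c_{\rm bound}(\delta')^{\alpha_0}$. Let $\delta'\downarrow\delta$ and add the three bounds for $i=1,2$. ∎

## 6 Conclusion

Consistency of the clustering forest follows from two properties of its cells: they are small, and their empirical densities are accurate. Given these, Algorithm 1 reduces to following two points up through the levels. Accuracy needs only Chebyshev's inequality. Smallness holds with probability tending to one for purely random trees on the line, but must be enforced in higher dimensions. We have not studied whether letting the number of trees grow with $n$ can replace capping.
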